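\documentclass[leqno,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{\bf Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\clu}{\mathcal{U}}
\newcommand{\cll}{\mathcal{L}}
\newcommand{\cla}{\mathcal{A}}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof of Steady-State Convergence for\\
Batch Sampling in Cloud Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under batch sampling, each request in a Poisson stream samples $L$ of $n$
identical exponential servers uniformly and sends one task to each of the $k$
shortest sampled queues. For fixed $1\le k<L$ and load $\lambda<1$, a theorem of
Friedlander states that the invariant law of the occupancy process converges, as
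$n\to\infty$, to the point mass at an explicit fixed point of the mean field ODE.
We prove this theorem directly from the stationarity equations, by averaging one
elementary inequality for the drift. The proof uses no process-level limit
theorem, no coupling of queueing systems and no solution of the ODE. Integrating
the same inequality in time shows that the fixed point attracts every initial
condition of finite mean. We also derive both of the known super-exponential
bounds on its tail from a single identity.

\smallskip\noindent
{\bf AMS subject classifications:} 60K25, 60K35, 90B22, 68M20.

\smallskip\noindent
{\bf Keywords:} Batch sampling, MDS coding, supermarket model, invariant
measures, mean field limit, interchange of limits.
\end{abstract}

\section{Introduction}

A data center that protects its files with an $(L,k)$ Maximum Distance Separable
(MDS) code keeps $L$ coded pieces of each file on different servers, and can
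answer a request from any $k$ of them. Batch sampling uses this freedom to
balance the load, by choosing the $k$ least busy of these servers. The case
$k=1$ is the supermarket model.

Li, Ramamoorthy and Srikant \cite{LRS} computed the mean field equilibrium
$\bar u$ of this system. Budhiraja and Friedlander \cite{BF} showed that, on
bounded time intervals, the occupancy process of $n$ servers approaches the
solution of an ODE. Friedlander \cite{F} then gave three theorems for load
$\lambda<1$. The tail of $\bar u$ lies between two super-exponential sequences.
Every solution of the ODE with finite initial mean tends to $\bar u$. Finally,
and this is the main result, the invariant law of the occupancy process
converges to $\delta_{\bar u}$. The proof of the last theorem in \cite{F} rests
on the limit theorem of \cite{BF}, extended to random initial states, and on the
long time analysis of the ODE, which takes six lemmas on truncation, comparison
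and growth.

We show that the main result needs neither of these two ingredients. Let $u_j$
be the fraction of queues of length at least $j$, and let $F_j(u)$ be its
limiting drift. The triangle inequality gives a bound of the form
\[
\sgn(u_j-\bar u_j)\,F_j(u)\le D_j(u)-D_{j+1}(u).
\]
By stationarity, the left side has mean zero under any limit point of the
invariant laws. The right side telescopes. What remains says that level $j$ is at
its equilibrium value as soon as level $j-1$ is, and level $0$ always is. The
same bound, integrated in time, replaces the six lemmas in the analysis of the
ODE. The theorems are those of \cite{F}, under the same hypotheses, and our
contribution is their proof. Beyond calculus we use only textbook facts about
Markov chains and weak convergence.

Section \ref{sec:main} describes the model and states the inequality (Lemma
\ref{lem:sign}) and the three theorems, which keep the numbers they have in
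\cite{F}. The lemma is proved in Section \ref{sec:sign}. Sections
\ref{sec:decay}, \ref{sec:stability} and \ref{sec:interchange} prove the
theorems and are independent of one another, so a reader interested in the main
result can go from Section \ref{sec:sign} to Section \ref{sec:interchange}.

\subsection{Related Work}

The classical route to a steady-state mean field limit combines a finite-time
limit theorem, tightness, and global attraction for the ODE; see \cite{VDK,Gr}
for the supermarket model. Attraction is obtained either from a comparison
principle \cite{VDK,F,VH} or from a suitably weighted $\ell_1$ distance
\cite[Theorem 3.6]{M}. Van Houdt \cite{VH} treats the batch sampling ODE even
with hyperexponential service times. Stein's method \cite{Y,Ga} dispenses with
the finite-time theorem, but needs attraction together with estimates on how the
flow depends on its initial condition. Luczak and McDiarmid \cite{LM} reach the
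steady state of the supermarket model through coupling, rapid mixing and
concentration inequalities. These last two approaches give error bounds, which
we do not pursue.

Our ingredients have the following sources. Lemma \ref{lem:sign} is a form of
Kruzhkov's entropy inequality for monotone difference schemes; see Crandall and
Majda \cite{CM}. For the supermarket ODE, this sign computation underlies
Mitzenmacher's Lyapunov function \cite{M} and its unweighted version in
\cite[Lemma 4]{Y}, which are the closest precedents we know. The use of entropy
inequalities to show that a limiting measure is a point mass is familiar from
conservation laws \cite{D}. Setting the mean drift of a test function to zero is
standard in steady-state queueing analysis \cite{ES}. The induction over levels
and the bound \eqref{eqn:tail} go back to \cite{VDK}, and the description of the
function $f$ below by binomial probabilities is in \cite{LRS} and
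\cite[Section 4.3]{VH}. The step that we have not seen in the load balancing
literature, even for $k=1$, is to apply the sign inequality directly to a limit
of invariant laws, one level at a time.

\subsection{Notation}

We write $a_+=\max(a,0)$ and take $\sgn(0)=0$. Weak convergence is denoted by
$\Rightarrow$. Put $\|u\|_1=\sum_{j\ge0}|u_j|$ and
\[
\bar\clu=\{(u_j)_{j\in\NN_0}:1=u_0\ge u_1\ge\cdots\ge0\},\qquad
\clu=\{u\in\bar\clu:\|u\|_1<\infty\}.
\]
Thus $\clu$ consists of the tail sequences of laws on $\NN_0$ with finite mean.
The metric $\rho(u,v)=\sum_{j\ge1}2^{-j}|u_j-v_j|$ describes coordinatewise
convergence and makes $\bar\clu$ compact.

\section{Model and Results}\label{sec:main}

Throughout, $1\le k<L$ and $0<\lambda<1$ are fixed, and $n\ge L$. Each of $n$
servers has an unlimited first-in-first-out queue and independent exponential
service times of rate $k$. Requests form a Poisson process of rate $n\lambda$.
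Files are spread evenly over the $L$-element sets of servers and are equally
popular, so each request samples such a set uniformly at random. It adds one
task to each of the $k$ shortest queues in the sample, with ties broken at
random. Let $u^n_j(t)$ be the fraction of queues holding at least $j$ tasks at
time $t$. By symmetry, the occupancy process $u^n=(u^n_j)_{j\in\NN_0}$ is a
Markov chain. Its states form a countable subset of $\clu$, each state has
finitely many nonzero coordinates, and the total jump rate is at most
$n(\lambda+k)$. We denote its generator by $\cla_n$.

Suppose that $b$ of the sampled queues have length at least $j$. The other $L-b$
are chosen first, so the number of tasks sent to queues of length at least $j$ is
\[
h(b)=(b-L+k)_+ .
\]
For $x\in[0,1]$, let $B$ be binomial with parameters $L$ and $x$. When $nx$ is an
integer, let $B_n$ be the number of marked items among $L$ drawn without
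replacement from $n$ items, $nx$ of which are marked. Define
\[
f(x)=\E h(B),\qquad f_n(x)=\E h(B_n).
\]
In state $u$, a request sends on average $f_n(u_{j-1})-f_n(u_j)$ tasks to queues
of length exactly $j-1$. The drift of the coordinate $u_j$ is therefore
\begin{equation}\label{eqn:drift}
\cla_n u_j=\lambda[f_n(u_{j-1})-f_n(u_j)]-k[u_j-u_{j+1}],\qquad j\ge1.
\end{equation}
The mean field ODE is obtained by putting $f$ in place of $f_n$:
\begin{equation}\label{eqn:ODE}
\dot u_j=F_j(u):=\lambda[f(u_{j-1})-f(u_j)]-k[u_j-u_{j+1}],\quad j\ge1,
\qquad u(0)=g\in\bar\clu.
\end{equation}
As in \cite{F}, solutions take values in $\bar\clu$. Remark \ref{rem:f} checks
that $f$ is the polynomial used there.

We record the properties of $f$ and $f_n$ that will be needed. First,
\begin{equation}\label{eqn:fn}
0\le f(x)\le kx,\qquad 0\le f_n(x)\le kx,\qquad
|f_n(x)-f(x)|\le\frac kn\binom L2 .
\end{equation}
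The first two bounds hold because $0\le h(b)\le kb/L$ for $0\le b\le L$, while
$\E B=\E B_n=Lx$. For the third, $L$ draws with replacement contain a repetition
with probability at most $\binom L2/n$, and given that there is none they form a
sample without replacement. Next, the weights $p_b(x)=\binom Lb x^b(1-x)^{L-b}$
satisfy $xp_b'=bp_b-(b+1)p_{b+1}$, with $p_{L+1}=0$. Summation by parts gives
\begin{equation}\label{eqn:fprime}
xf'(x)=\E\big[B\,1_{\{B>L-k\}}\big],\qquad\text{and hence}\qquad 0\le f'\le L .
\end{equation}

The equilibrium found in \cite{LRS} is the sequence
\begin{equation}\label{eqn:fixed}
\bar u_0=1,\qquad k\bar u_{j+1}=\lambda f(\bar u_j),\quad j\in\NN_0 .
\end{equation}
It satisfies $F_j(\bar u)=0$ for all $j\ge1$. By \eqref{eqn:fn} we have
$0\le\bar u_{j+1}\le\lambda\bar u_j$, so $\bar u_j\le\lambda^j$ and
$\bar u\in\clu$. Both convergence theorems come from the following inequality.

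\begin{lemma}\label{lem:sign}
For $u\in\bar\clu$ and $j\ge1$, let
$D_j(u)=\lambda|f(u_{j-1})-f(\bar u_{j-1})|-k|u_j-\bar u_j|$. Then
\[
\sgn(u_j-\bar u_j)\,F_j(u)\le D_j(u)-D_{j+1}(u).
\]
\end{lemma}

The first theorem describes the tail of the equilibrium.

\begin{theorem}\label{thm:decay}
For every $m\in\NN_0$,
\[
\lambda^{\frac{(L-k+1)^m-1}{L-k}}\le\bar u_m\le\lambda^{\frac{(L/k)^m-1}{L/k-1}} .
\]
\end{theorem}

The second gives stability and attraction for initial conditions of finite mean.

\begin{theorem}\label{thm:stable}
Let $u$ solve \eqref{eqn:ODE} with $g\in\clu$.
\begin{enumerate}
\item[i)] For all $t\ge0$ we have $\|u(t)-\bar u\|_1\le\|g-\bar u\|_1$, and so
$u(t)\in\clu$.
\item[ii)] As $t\to\infty$, $u_j(t)\to\bar u_j$ for every $j$; equivalently,
$\rho(u(t),\bar u)\to0$. Hence \eqref{eqn:ODE} has no fixed point in $\clu$
other than $\bar u$.
\end{enumerate}
\end{theorem}

The third is the main result. Since \eqref{eqn:ODE} is the limit of $u^n$ on
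bounded time intervals \cite{BF,F}, it is known as the interchange of limits
theorem. We will not use that finite-time limit.

\begin{theorem}\label{thm:interchange}
The chain $u^n$ has a unique invariant law $\cll_n$, and
$\cll_n\Rightarrow\delta_{\bar u}$ on $(\bar\clu,\rho)$ as $n\to\infty$.
Moreover, for any choice of the initial states $u^n(0)$,
\[
\lim_{n\to\infty}\lim_{t\to\infty}\E u^n(t)=\bar u\qquad\text{in }(\bar\clu,\rho).
\]
\end{theorem}

\begin{remark}\label{rem:f}
In \cite{F} the function $f$ is defined by its expansion in powers of $x$. To
recover it, put $r=L-k$ and let $\Delta$ be the forward difference operator. We
have $h(0)=h(1)=0$ and $\Delta^2h=1_{\{r-1\}}$. So $\Delta^mh(0)=0$ for $m\le r$,
and $\Delta^{r+i}h(0)=(-1)^{i-1}\binom{r+i-2}{i-1}$ for $i\ge1$. Newton's formula
$h(b)=\sum_m\Delta^mh(0)\binom bm$ and the identity
$\E\binom Bm=\binom Lm x^m$ now give the definition in \cite{F}:
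\[
f(x)=\sum_{i=1}^k\binom{L}{L-k+i}\binom{L-k+i-2}{i-1}(-1)^{i-1}x^{L-k+i}.
\]
This expansion plays no part in the proofs.
\end{remark}

\section{Proof of Lemma \ref{lem:sign}}\label{sec:sign}

Put $x_i=k(u_i-\bar u_i)$ and $y_i=\lambda(f(u_i)-f(\bar u_i))$, so that
$D_i(u)=|y_{i-1}|-|x_i|$. Since $F_j(\bar u)=0$,
\[
F_j(u)=y_{j-1}-x_j-y_j+x_{j+1}.
\]
Let $s=\sgn(x_j)$. Then $sx_j=|x_j|$, and $sy_j=|y_j|$ because $f$ is
nondecreasing. (If $s=0$, then $x_j=y_j=0$.) As $|s|\le1$, we get
$sF_j(u)\le|y_{j-1}|-|x_j|-|y_j|+|x_{j+1}|=D_j(u)-D_{j+1}(u)$.
\qed

\section{Proof of Theorem \ref{thm:decay}}\label{sec:decay}

If $b\le L-k$, then $h(b)=0$. If $b=L-k+i$ with $1\le i\le k$, then
$b/h(b)=1+(L-k)/i$, which lies between $L/k$ and $L-k+1$. Thus
\eqref{eqn:fprime} gives
\[
\frac{L/k}{x}\le\frac{f'(x)}{f(x)}\le\frac{L-k+1}{x},\qquad 0<x\le1 .
\]
Integrating from $x$ to $1$ and using $f(1)=k$, we obtain
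$x^{L-k+1}\le f(x)/k\le x^{L/k}$. (The upper bound is \cite[Lemma 5]{LRS}. The
lower one is from \cite{F}, where $xf'$ is also compared with $f$, by way of the
expansion.) By \eqref{eqn:fixed},
$\lambda\bar u_m^{L-k+1}\le\bar u_{m+1}\le\lambda\bar u_m^{L/k}$, and the theorem
follows by induction from $\bar u_0=1$.
\qed

\section{Proof of Theorem \ref{thm:stable}}\label{sec:stability}

For $v\in\bar\clu$ we have $|F_m(v)|\le k$, and $F_m(v)\to0$ as $m\to\infty$
because the monotone sequence $(v_m)$ converges. By bounded convergence, for each
$t$,
\begin{equation}\label{eqn:vanish}
u_m(t)=g_m+\int_0^tF_m(u(s))\,ds\longrightarrow0\qquad\text{as }m\to\infty .
\end{equation}
The function $e_i(t)=|u_i(t)-\bar u_i|$ is Lipschitz. Wherever it is
differentiable, its derivative is $\sgn(u_i-\bar u_i)F_i(u)$; this includes its
zeros, which are minima. Sum Lemma \ref{lem:sign} over the levels
$i=j,\dots,m-1$, where $1\le j<m$, and integrate:
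\[
\sum_{i=j}^{m-1}e_i(t)\le\|g-\bar u\|_1+\int_0^t\big[D_j(u(s))-D_m(u(s))\big]ds .
\]
Here $D_j\le Le_{j-1}-ke_j$ by \eqref{eqn:fprime}. Also
$-D_m\le k(u_m+\bar u_m)$, which tends to zero boundedly by \eqref{eqn:vanish}.
Letting $m\to\infty$ yields
\[
\sum_{i\ge j}e_i(t)+k\int_0^te_j(s)\,ds\le\|g-\bar u\|_1+L\int_0^te_{j-1}(s)\,ds .
\]
Since $e_0=0$, the case $j=1$ proves (i), and induction on $j$ shows that every
$e_j$ is integrable on $[0,\infty)$. An integrable Lipschitz function tends to
zero at infinity, so $u_j(t)\to\bar u_j$. A fixed point in $\clu$ is a constant
solution, and must therefore equal $\bar u$.
\qed

\begin{remark}
The proof applies to any solution. Existence and uniqueness are known
\cite{BF,F}, and can also be seen without truncation. Let $c=L+k$, $F_0=0$ and
$T(u)=u+F(u)/c$. By \eqref{eqn:fprime}, $T_j(u)$ is, for all $j\ge1$, the same
nondecreasing function of $(u_{j-1},u_j,u_{j+1})$, and this function takes the
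value $x$ at $(x,x,x)$. So $T$ maps the closed convex set $\bar\clu$ to itself,
and it is Lipschitz in the supremum norm. Picard iteration in $\bar\clu$ then
applies to $u(t)=e^{-ct}g+\int_0^tce^{-c(t-s)}T(u(s))\,ds$, which is equivalent
to \eqref{eqn:ODE}.
\end{remark}

\section{Proof of Theorem \ref{thm:interchange}}\label{sec:interchange}

The existence of $\cll_n$ is known \cite[Proposition 1]{LRS}; we include the
usual argument. The chain is irreducible, since arrivals that sample a shortest
queue can raise all queues above any level, and services can then lower them to
any prescribed lengths. Let $q_1,\dots,q_n$ be the queue lengths. The $k$ queues
chosen by a request have expected total length at most $(k/n)\sum_iq_i$, so
$V=\sum_iq_i^2$ satisfies
\[
\cla_nV\le2kn-2k(1-\lambda)\sum_iq_i .
\]
This is at most $-1$ outside a finite set, and Foster's criterion gives positive
recurrence. An irreducible, positive recurrent chain with bounded jump rates has
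a unique invariant law, converges to it from every state, and satisfies the
balance equations (see \cite[Chapters I and II]{A}). For $U^n$ with law $\cll_n$,
these equations say that
\begin{equation}\label{eqn:stat}
\E\,\cla_nG(U^n)=0\qquad\text{for every bounded function }G .
\end{equation}
Since $\bar\clu$ is compact, the convergence $\cll_n\Rightarrow\delta_{\bar u}$
will follow if we show that $U=\bar u$ almost surely whenever $U^n\Rightarrow U$
along a subsequence.

\medskip\noindent
{\em Step 1: a tail bound.} Take $G(u)=u_j$ in \eqref{eqn:stat}. By
\eqref{eqn:drift}, the number $\lambda\E f_n(U^n_{j-1})-k\E U^n_j$ is the same
for all $j\ge1$. It tends to zero as $j\to\infty$ by bounded convergence, since
$U^n$ has finitely many nonzero coordinates. So it is zero, and \eqref{eqn:fn}
gives $\E U^n_j\le\lambda\E U^n_{j-1}$. Hence $\E U^n_j\le\lambda^j$, and in the
limit
\begin{equation}\label{eqn:tail}
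\E U_j\le\lambda^j,\qquad j\in\NN_0 .
\end{equation}

\medskip\noindent
{\em Step 2: stationarity in the limit.} Fix $j\ge1$ and $\psi\in C^2[0,1]$, and
take $G(u)=\psi(u_j)$. The coordinate $u_j$ jumps by at most $k/n$, at a rate of
at most $n(\lambda+k)$. Taylor's formula, \eqref{eqn:drift} and \eqref{eqn:fn}
therefore give, uniformly in $u$,
\[
\cla_nG(u)=\psi'(u_j)\,\cla_nu_j+O(1/n)=\psi'(u_j)F_j(u)+O(1/n).
\]
The function $\psi'(u_j)F_j(u)$ is bounded and continuous on $\bar\clu$, so
\eqref{eqn:stat} implies $\E[\psi'(U_j)F_j(U)]=0$. Choose
$\psi'(x)=\tanh(a(x-\bar u_j))$ and let $a\to\infty$. By bounded convergence,
\begin{equation}\label{eqn:signzero}
\E\big[\sgn(U_j-\bar u_j)F_j(U)\big]=0,\qquad j\ge1 .
\end{equation}

\medskip\noindent
{\em Step 3: induction over levels.} By \eqref{eqn:signzero} and Lemma
\ref{lem:sign}, the sequence $\E D_j(U)$ is nonincreasing. For $m\ge j\ge1$,
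\eqref{eqn:tail} then gives
\[
\E D_j(U)\ge\E D_m(U)\ge-k(\E U_m+\bar u_m)\ge-2k\lambda^m .
\]
Letting $m\to\infty$ shows that $\E D_j(U)\ge0$, that is,
\[
k\,\E|U_j-\bar u_j|\le\lambda\,\E|f(U_{j-1})-f(\bar u_{j-1})| .
\]
Since $U_0=1=\bar u_0$, it follows by induction that $U_j=\bar u_j$ almost surely
for every $j$. This proves $\cll_n\Rightarrow\delta_{\bar u}$.

Finally, each coordinate is a bounded continuous function on $\bar\clu$. Thus
$\E u^n_j(t)\to\E U^n_j$ as $t\to\infty$, and $\E U^n_j\to\bar u_j$ as
$n\to\infty$, which is the last assertion.
\qed

\begin{remark}
Some bound like \eqref{eqn:tail} is also needed on the classical route. The
sequence $(1,1,\dots)$ is a fixed point of \eqref{eqn:ODE} in $\bar\clu$, so
Theorem \ref{thm:stable} identifies a limit point of $(\cll_n)$ only once that
limit point is known to be carried by $\clu$. The argument in
\cite[Section 6]{F} omits this verification, and Step 1 supplies it.
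\end{remark}

\end{document}
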